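# A sharp step-size condition for strong convergence of splitting schemes with linear or odd monotone operators in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a relaxed forward-backward scheme, without a Halpern anchor, for solving two monotone inclusions and a nonexpansive fixed-point equation simultaneously. The operators are linear or, more generally, odd, and the parameters stay in compact subsets of their usual ranges. For constant parameters, strong convergence is classical. We show that it can fail for bounded linear operators and step sizes that decrease to a positive limit, and we find the exact threshold. Let $t\omega(t)$ be nonincreasing and let $t^\nu\omega(t)$ be nondecreasing for some $\nu<2$. In an infinite-dimensional Hilbert space, step sizes with increments $O(\omega(n))$ guarantee strong convergence if and only if $\sum n^{-4}\omega(n)^{-2}=\infty$. We also prove that almost cyclic products of odd firmly nonexpansive mappings converge strongly when all but one of the mappings are proximal mappings of even convex functions. This fails for two general linear firmly nonexpansive mappings.

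**MSC:** 47H05; 47H09; 47J25

**Keywords:** maximal monotone operator; odd operator; forward-backward splitting; variable step size; strong convergence

## 1 Introduction

Let $K$ be a nonempty closed convex set in a real Hilbert space $H$. A mapping $A:K\to H$ is called $\alpha$-inverse strongly monotone, where $\alpha>0$, if
$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2\quad (x,y\in K).$$
For $\alpha=1$ it is called firmly nonexpansive. The resolvent of a maximal monotone operator $B$ is $J_{\lambda B}=(I+\lambda B)^{-1}$.

Let $A,C:K\to H$ be inverse strongly monotone with constants $\alpha$ and $\gamma$, let $B,D$ be maximal monotone with domains in $K$, and let $T:K\to K$. Put
$$\Omega=\operatorname{Fix}(T)\cap(A+B)^{-1}0\cap(C+D)^{-1}0 .$$
Wu, Cheng and Qu [1] studied the Halpern-type scheme
$$\begin{cases}
y_n=\alpha_nu_n+(1-\alpha_n)J_{\lambda_nB}(x_n-\lambda_nAx_n),\\
z_n=J_{\psi_nD}(y_n-\psi_nCy_n),\\
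x_{n+1}=\beta_nx_n+(1-\beta_n)Tz_n,
\end{cases}\tag{1.1}$$
where
$$\{\beta_n\},\ \{\lambda_n\},\ \{\psi_n\}\ \text{ lie in compact subsets of }\ (0,1),\ (0,2\alpha),\ (0,2\gamma),\ \text{respectively}.\tag{1.2}$$
They assumed that $\Omega\ne\emptyset$, that $T$ is quasi-nonexpansive with $I-T$ demiclosed at zero, and that $u_n\to u$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. They proved that $\{x_n\}$ converges strongly to the projection of $u$ onto $\Omega$. Unlike the earlier theorem of Takahashi, Takahashi and Toyoda [2], their result puts no restriction on $\lambda_{n+1}-\lambda_n$.

The anchor term $\alpha_nu_n$ goes back to Halpern [3]. It is used because iterations without it may converge only weakly, as the examples of Güler [4] and Hundal [5] show (see also [6, 7]). These examples are nonlinear. Without the anchor, (1.1) becomes
$$\begin{cases}
y_n=J_{\lambda_nB}(x_n-\lambda_nAx_n),\\
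z_n=J_{\psi_nD}(y_n-\psi_nCy_n),\\
x_{n+1}=\beta_nx_n+(1-\beta_n)Tz_n.
\end{cases}\tag{1.3}$$
An operator is *odd* if its graph is symmetric about the origin. We say that the *data are odd* if $K=-K$, the operators $A,B,C,D,T$ are odd, and $T$ is nonexpansive. This includes all linear data, since a linear quasi-nonexpansive mapping is nonexpansive.

For odd data and constant parameters, (1.3) converges strongly by the results of Bruck and Reich [8] and Baillon, Bruck and Reich [9]. Variable parameters have been studied for a single operator. Brézis and Lions [10] treated products of resolvents. Recently, Bartz, Bauschke and Gao [11] proved strong convergence of the Krasnosel'skiĭ-Mann iteration of a linear nonexpansive mapping under the usual divergent-series condition.

For several operators, Sakai [12] proved that products of finitely many orthogonal projections converge strongly if each projection recurs with bounded gaps. The divergent products of projections found by Paszkiewicz [13] and by Kopecká and Müller [14] therefore have unbounded gaps.

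In (1.3), every operator is used at every step. These results thus suggest that, for linear data, the freedom in the step sizes obtained in [1] should survive the removal of the anchor. We show that it does not, and we determine how much of it remains.

Call $\omega:(0,\infty)\to(0,\infty)$ a *gauge* if $t\omega(t)$ is nonincreasing and $t^\nu\omega(t)$ is nondecreasing for some $\nu<2$. Let $H$ be infinite-dimensional and assume (1.2). Our main result, Theorem 3.3, says that the bound
$$|\lambda_{n+1}-\lambda_n|+|\psi_{n+1}-\psi_n|=O(\omega(n))\tag{1.4}$$
guarantees strong convergence of (1.3) for all odd data, or equivalently for all bounded linear data, if and only if
$$\sum_{n=1}^\infty\frac1{n^4\omega(n)^2}=\infty.\tag{1.5}$$
Thus increments of order $n^{-3/2}(\log n)^{1/2}$ are admissible, whereas increments of order $n^{-3/2}(\log n)^{1/2+\varepsilon}$ are not. In particular, summability of the increments is insufficient even for linear problems.

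The use of the correlations $\langle x_n,x_{n+h}\rangle$ for odd mappings comes from Baillon [15] and from [9], and the use of evenness for subdifferentials comes from Bruck [16]. Comparing iterations with continuous trajectories is also a standard device (see [17]). The classical argument controls the correlations uniformly in the lag $h$. We need control only along one sequence of lags, which we obtain from Hardy's inequality. For the converse, we prescribe a weakly null curve on the unit sphere and recover two linear operators from it by a divided difference.

Section 2 introduces a class of sequences that includes (1.3) and proves the auxiliary lemmas. Section 3 contains the convergence theorem, the matching counterexample and their consequences.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $\operatorname{Gra}(M)$ for the graph of $M$. The letter $c$ stands for positive constants that may change from line to line. When $T=I$, we also allow $\{\beta_n\}$ in (1.2) to lie in a compact subset of $[0,1)$.

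Every gauge satisfies
$$L^{-2}\omega(t)\le\omega(Lt)\le L^{-1}\omega(t)\quad(L\ge1,\ t>0).\tag{2.1}$$
Hence (1.5) is equivalent to $\int_1^\infty (t^2\omega(t))^{-2}\,dt=\infty$.

Let $M$ be odd and monotone, and let $(p,v),(p',v')\in\operatorname{Gra}(M)$. Comparing $(p,v)$ with $-(p,v)$ and with $\pm(p',v')$ gives
$$\langle v,p\rangle\ge0,\qquad|\langle v,p'\rangle+\langle v',p\rangle|\le\langle v,p\rangle+\langle v',p'\rangle.\tag{2.2}$$
We call $M$ *angle-bounded at zero* if there is a constant $\kappa$ such that, for all such pairs,
$$|\langle v,p'\rangle|\le\kappa\bigl(\langle v,p\rangle+\langle v',p'\rangle\bigr).\tag{2.3}$$
The subdifferential of an even proper convex function $f$ satisfies (2.3) with $\kappa=1$. Indeed, $0$ minimizes $f$, so
$$\langle v,\pm p'-p\rangle\le f(p')-f(p)\le f(p')-f(0)\le\langle v',p'\rangle .$$

**Definition 2.1** Let $M_1,\dots,M_m$ be monotone operators and let $w_{i,n}\ge0$. A sequence $\{x_n\}_{n\ge N}$ is a *splitting sequence* for these operators with *weights* $w_{i,n}$ if there are pairs $(p_{i,n},v_{i,n})\in\operatorname{Gra}(M_i)$ such that
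$$x_{n+1}=x_n-\sum_iw_{i,n}v_{i,n}$$
and the numbers
$$r_n=\sum_i\bigl(\|v_{i,n}\|+\|p_{i,n}-x_n\|\bigr)$$
satisfy $\sum_{n\ge N}r_n^2<\infty$. Both sums over $i$ run over the indices with $w_{i,n}>0$.

**Definition 2.2** A measurable function $(\rho_1,\dots,\rho_m)$ on $[1,\infty)$ is a *profile* of the weights if there are $\Lambda\ge1$ and times $1=\sigma_1<\sigma_2<\cdots$ such that, for all $i$, $n$ and $t$,
$$\rho_i(t),\ \sigma_{n+1}-\sigma_n\in[\Lambda^{-1},\Lambda],\qquad
\Bigl|\sum_{k=1}^{n-1}w_{i,k}-\int_1^{\sigma_n}\rho_i(s)\,ds\Bigr|\le\Lambda .$$

**Lemma 2.3** *Let $\{x_n\}_{n\ge N}$ be a splitting sequence whose weights have the profile $(\rho_1,\dots,\rho_m)$. Then there are a locally absolutely continuous curve $X:[\sigma_N,\infty)\to H$ and step functions $p_i,v_i$, with $v_i(t)\in M_ip_i(t)$, such that*
$$X'=-\sum_i\rho_iv_i\ \text{ a.e.},\qquad X(\sigma_N)=x_N,\qquad X(\sigma_n)-x_n\to0 .$$
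*Moreover, the function $r(t)=\sum_i(\|v_i(t)\|+\|p_i(t)-X(t)\|)$ tends to zero and satisfies*
$$\int_{\sigma_N}^\infty r(t)^2\,dt\le c\sum_{n\ge N}r_n^2,$$
*where $c$ depends only on $m$ and $\Lambda$.*

*Proof* For $n\ge N$, define $s_{i,n}\ge\sigma_N$ by
$$\int_{\sigma_N}^{s_{i,n}}\rho_i=\sum_{k=N}^{n-1}w_{i,k}.$$
Then $|s_{i,n}-\sigma_n|\le2\Lambda^2$. For each $i$, the intervals $[s_{i,n},s_{i,n+1})$ partition $[\sigma_N,\infty)$, and such an interval is empty exactly when $w_{i,n}=0$. On it, put $p_i(t)=p_{i,n}$ and $v_i(t)=v_{i,n}$. Define
$$X(t)=x_N-\sum_i\int_{\sigma_N}^t\rho_iv_i .$$
By the choice of $s_{i,n}$,
$$X(t)-x_n=-\sum_i\int_{s_{i,n}}^t\rho_iv_i.\tag{2.4}$$

Let $t\in[\sigma_n,\sigma_{n+1})$. There is an integer $L$, depending only on $\Lambda$, such that every point between $s_{i,n}$ and $t$ belongs to an interval $[s_{i,k},s_{i,k+1})$ with $|k-n|\le L$. Put
$$r_n^*=\sum_{k\ge N,\ |k-n|\le L}r_k .$$
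Then $\|v_i(t)\|\le r_n^*$, and (2.4) gives $\|X(t)-x_n\|\le cr_n^*$. The weights are at most $\Lambda^2+2\Lambda$, so $\|x_{k+1}-x_k\|\le cr_k$ and hence $\|p_i(t)-x_n\|\le cr_n^*$. Thus $r(t)\le cr_n^*$. The conclusions follow because $\sum(r_n^*)^2\le(2L+1)^2\sum r_n^2$. □

**Lemma 2.4** *Let $\omega$ be a gauge satisfying (1.5), and let $r\in L^2(1,\infty)$ be nonnegative. Put*
$$\Phi(h)=\int_1^\infty\Bigl(\int_t^{t+h}\omega(u)\,du\Bigr)r(t+h)\,dt .$$
*Then $\liminf_{h\to\infty}\Phi(h)=0$.*

*Proof* Let $\tau\ge1$. Substitute $s=t+h$ and write $s_0=\max\{s-2\tau,0\}$. Tonelli's theorem gives
$$\frac1\tau\int_\tau^{2\tau}\Phi(h)\,dh\le\int_\tau^\infty W(s)r(s)\,ds,\qquad
W(s)=\frac1\tau\int_{s_0}^s(u-s_0)\omega(u)\,du .$$
If $\tau\le s\le4\tau$, the two monotonicity properties of $\omega$ yield
$$W(s)\le\frac1\tau\int_0^{4\tau}u\omega(u)\,du\le\frac{(4\tau)^2\omega(4\tau)}{(2-\nu)\tau}\le\frac{16}{2-\nu}\,\frac{\tau^2\omega(\tau)}s .$$
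If $s\ge4\tau$, then $u\ge s/2\ge\tau$ in the integral defining $W$. Hence $\omega(u)\le2\tau\omega(\tau)/s$ and $W(s)\le4\tau^2\omega(\tau)/s$. Consequently,
$$\frac1\tau\int_\tau^{2\tau}\Phi(h)\,dh\le c\,\tau^2\omega(\tau)G(\tau),\qquad G(\tau)=\int_\tau^\infty\frac{r(s)}s\,ds .$$
Hardy's inequality [18, Theorem 328] gives $\int_1^\infty G^2\le4\int_1^\infty r^2<\infty$. If $\liminf\Phi>0$, then $(\tau^2\omega(\tau))^{-1}\le cG(\tau)$ for all large $\tau$. This contradicts (1.5). □

The next lemma uses one of Wendland's kernels [19].

**Lemma 2.5** *Let $k(\theta)=(1-|\theta|)_+^3(1+3|\theta|)$ and $k_\theta=k(\cdot-\theta)$. The real Sobolev space $W^{2,2}(\mathbb R)$ has an equivalent inner product for which $\langle f,k_\theta\rangle=f(\theta)$ for all $f$ and $\theta$. In this Hilbert space, $\|k_\theta\|=1$ and $k_\theta\rightharpoonup0$ as $\theta\to\infty$. The curve $\theta\mapsto k_\theta$ is continuously differentiable, with derivative $-k'(\cdot-\theta)$.*

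*Proof* Since $k'(\theta)=-12\theta(1-|\theta|)_+^2$, integration by parts gives
$$\hat k(s)=\int_{\mathbb R}k(\theta)e^{-is\theta}\,d\theta=\frac{48\,[\,s(2+\cos s)-3\sin s\,]}{s^5},\qquad\hat k(0)=\frac45 .$$
The function $s-3\sin s/(2+\cos s)$ vanishes at $0$ and has derivative $(1-\cos s)^2/(2+\cos s)^2$. Thus $\hat k>0$, and $\hat k(s)$ lies between two positive multiples of $(1+s^2)^{-2}$. It follows that
$$\langle f,g\rangle=\frac1{2\pi}\int_{\mathbb R}\frac{\hat f(s)\overline{\hat g(s)}}{\hat k(s)}\,ds$$
is an equivalent inner product on $W^{2,2}(\mathbb R)$. Fourier inversion gives $\langle f,k_\theta\rangle=f(\theta)$. The remaining assertions hold because $k(0)=1$, functions in $W^{2,2}(\mathbb R)$ vanish at infinity, and $k\in W^{3,2}(\mathbb R)$. □

**Lemma 2.6** *Assume that the data are odd and that (1.2) holds. Let $x_N\in K$ and let (1.3) hold for $n\ge N$. Then $\{x_n\}_{n\ge N}$ is a splitting sequence for $A,B,C,D,I-T$ with weights*
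$$(1-\beta_n)(\lambda_n,\lambda_n,\psi_n,\psi_n,1),$$
*and $\sum_{n\ge N}r_n^2\le c_0\|x_N\|^2$, where $c_0$ is independent of $N$ and $x_N$. If the sequence converges strongly, its limit belongs to $\Omega$.*

*Proof* There are $b_n\in By_n$ and $d_n\in Dz_n$ such that
$$x_n-y_n=\lambda_n(Ax_n+b_n),\qquad y_n-z_n=\psi_n(Cy_n+d_n).\tag{2.5}$$
Therefore
$$x_{n+1}=x_n-(1-\beta_n)\bigl[\lambda_n(Ax_n+b_n)+\psi_n(Cy_n+d_n)+(I-T)z_n\bigr].$$
Since $\langle b_n,y_n\rangle\ge0$ and $A0=0$,
$$\|y_n\|^2+\lambda_n^2\|b_n\|^2\le\|x_n-\lambda_nAx_n\|^2\le\|x_n\|^2-\lambda_n(2\alpha-\lambda_n)\|Ax_n\|^2 .$$
In the same way,
$$\|z_n\|^2+\psi_n^2\|d_n\|^2\le\|y_n\|^2-\psi_n(2\gamma-\psi_n)\|Cy_n\|^2 .$$
As $T0=0$, we also have
$$\|x_{n+1}\|^2\le\beta_n\|x_n\|^2+(1-\beta_n)\|z_n\|^2-\beta_n(1-\beta_n)\|x_n-Tz_n\|^2 .$$
These inequalities, together with (1.2) and (2.5), give $r_n^2\le c_0(\|x_n\|^2-\|x_{n+1}\|^2)$. The lower bound on $\beta_n$ is used only to estimate $(I-T)z_n$, so it is unnecessary when $T=I$. Summation proves the bound.

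Finally, $r_n\to0$ and the five graphs are closed. A strong limit is therefore a zero of all five operators, and so lies in $\Omega$. □

Operators that vanish identically may be deleted from the list in Lemma 2.6.

## 3 Strong convergence theorems

We first prove a convergence theorem and a counterexample for splitting sequences, and then apply both to (1.3).

**Theorem 3.1** *Let $M_1,\dots,M_m$ be odd monotone operators on a real Hilbert space. Let $\{x_n\}_{n\ge1}$ be a splitting sequence for them whose weights have the profile $(\rho_1,\dots,\rho_m)$. Let $\omega$ be a gauge satisfying (1.5). Suppose that for each $i$ at least one of the following conditions holds:*

(c1) *$M_i$ is angle-bounded at zero;*

(c2) *$\rho_i=\varphi_i+e_i$, where $e_i\in L^2(1,\infty)$ and $\varphi_i$ is locally absolutely continuous with $|\varphi_i'|\le c\,\omega$ a.e.*

*Then $\{x_n\}$ converges strongly.*

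*Proof* Take $X,p_i,v_i,r$ from Lemma 2.3. It suffices to show that $X(t)$ converges strongly.

Put $E(t)=\sum_i\langle v_i(t),p_i(t)\rangle$. Each term is nonnegative by (2.2), so
$$\frac12\frac d{dt}\|X(t)\|^2\le-\Lambda^{-1}E(t)+\Lambda r(t)^2\quad\text{a.e.}$$
Since $r\in L^2$, the curve $X$ is bounded, $\|X(t)\|$ has a limit $\ell$, and $g=E+r^2$ is integrable. For each fixed $h>0$,
$$\|X(t+h)-X(t)\|\le\Lambda\sqrt h\,\|r\|_{L^2(t,\infty)}\to0\quad(t\to\infty).\tag{3.1}$$
In particular, $\langle X(t),X(t+h)\rangle\to\ell^2$ as $t\to\infty$.

Set $F_i(s,t)=\langle v_i(s),X(t)\rangle$. This differs from $\langle v_i(s),p_i(t)\rangle$ by at most $r(s)r(t)$. By (2.2) and the boundedness of $X$,
$$|F_i(s,t)+F_i(t,s)|\le g(s)+g(t),\qquad|F_i(s,t)|\le c\,r(s).\tag{3.2}$$
If (c1) holds for $i$, then (2.3) also gives
$$|F_i(s,t)|\le c\bigl(g(s)+g(t)\bigr).\tag{3.3}$$

Let $h\ge1$. For almost every $t$,
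$$\begin{aligned}
\frac d{dt}\langle X(t),X(t+h)\rangle={}&-\sum_i\rho_i(t)\bigl[F_i(t,t+h)+F_i(t+h,t)\bigr]\\
&-\sum_i\bigl[\rho_i(t+h)-\rho_i(t)\bigr]F_i(t+h,t).
\end{aligned}\tag{3.4}$$
By (3.2), the first sum is at most $c(g(t)+g(t+h))$ in modulus. By (3.3), the same bound holds for the terms of the second sum that satisfy (c1). Each remaining term is bounded by
$$c\Bigl(\int_t^{t+h}\omega(u)\,du+|e_i(t)|+|e_i(t+h)|\Bigr)r(t+h).$$
Integrate (3.4) over $[s,\infty)$ and apply the Cauchy-Schwarz inequality to the terms containing $e_i$. With $\Phi$ as in Lemma 2.4, we obtain
$$\bigl|\ell^2-\langle X(s),X(s+h)\rangle\bigr|\le c\int_s^\infty g+c\,\Phi(h)+c\,\|r\|_{L^2(h,\infty)},$$
where $c$ is independent of $s$ and $h$. Since $\|X(t)\|\to\ell$, it follows that
$$\|X(s+h)-X(s)\|^2\le\varepsilon(s)+c\,\Phi(h)+c\,\|r\|_{L^2(h,\infty)},\tag{3.5}$$
where $\varepsilon(s)$ is independent of $h$ and tends to zero as $s\to\infty$.

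By Lemma 2.4, there are $h_j\to\infty$ with $\Phi(h_j)\to0$. After passing to a subsequence, we may assume that $X(1+h_j)\rightharpoonup z$. By (3.1), $X(s+h_j)\rightharpoonup z$ for every fixed $s\ge1$. Weak lower semicontinuity of the norm and (3.5) now give
$$\|z-X(s)\|^2\le\varepsilon(s)\quad(s\ge1).$$
Hence $X(s)\to z$. □

**Theorem 3.2** *Let $H$ be an infinite-dimensional real Hilbert space and let $\mu>0$. Let $\rho:[1,\infty)\to(0,\infty)$ be of class $C^3$, bounded, and bounded away from zero. Suppose that, for some $t_0\ge1$,*
$$\rho'(t)\ne0,\qquad t|\rho''(t)|+t^2|\rho'''(t)|\le c|\rho'(t)|\quad(t\ge t_0),\qquad
\int_{t_0}^\infty\frac{dt}{t^4\rho'(t)^2}<\infty.\tag{3.6}$$
*Then there are linear $\mu$-inverse strongly monotone operators $M_1,M_2:H\to H$ with the following property. Given weights with profile $(1,\rho)$ and a constant $c_0$, there are an index $N$ and a unit vector $\bar x$ such that every splitting sequence for $M_1,M_2$ with these weights and with*
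$$x_N=\bar x,\qquad\sum_{n\ge N}r_n^2\le c_0$$
*converges weakly but has no strongly convergent subsequence.*

*Proof* The space of Lemma 2.5 is separable, so we may regard it as a closed subspace of $H$.

*Step 1. A weakly null curve.* For $t\ge t_1:=e^2t_0$, put $\xi(t)=k_{\log t}$. Then $\|\xi(t)\|=1$, $\xi(t)\rightharpoonup0$ and
$$\xi'(t)=-t^{-1}k'(\cdot-\log t).$$
We construct $\zeta_1,\zeta_2\in L^2(t_1,\infty;H)$ such that
$$\xi'=-\zeta_1-\rho\zeta_2\tag{3.7}$$
and
$$\langle\zeta_i(s),\xi(t)\rangle+\langle\zeta_i(t),\xi(s)\rangle=0\quad(s,t\ge t_1,\ i=1,2).\tag{3.8}$$

Let $R(\theta)=\rho(e^\theta)$ for $\theta\ge\log t_0$. By (3.6), $R'$ has constant sign and $|R''|+|R'''|\le c|R'|$. In particular, $\log|R'|$ is Lipschitz. Define
$$Q(\theta,\eta)=\frac{e^{-\theta}-e^{-\eta}}{R(\theta)-R(\eta)}
=-\frac{\int_0^1e^{-\theta-u(\eta-\theta)}\,du}{\int_0^1R'(\theta+u(\eta-\theta))\,du},$$
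using the second expression when $\theta=\eta$. The function $Q$ is symmetric and of class $C^2$.

Suppose that $|\eta-\theta|\le1$. In the second expression, the denominator has modulus at least $c^{-1}|R'(\theta)|$, and its first two $\eta$-derivatives have modulus at most $c|R'(\theta)|$. The numerator and its first two $\eta$-derivatives are bounded by $ce^{-\theta}$. Hence
$$|\partial_\eta^jQ(\log t,\eta)|\le\frac c{t^2|\rho'(t)|}\quad(j=0,1,2,\ \ |\eta-\log t|\le1).\tag{3.9}$$

Put
$$\zeta_2(t)=Q(\log t,\cdot)\,k'(\cdot-\log t),\qquad\zeta_1(t)=-\xi'(t)-\rho(t)\zeta_2(t),$$
where $\zeta_2(t)$ is zero outside $[\log t-1,\log t+1]$. Both are continuous $H$-valued functions of $t$. Since $k'\in W^{2,2}(\mathbb R)$, (3.9) gives
$$\|\zeta_1(t)\|+\|\zeta_2(t)\|\le\frac ct+\frac c{t^2|\rho'(t)|}.$$
The right side is square integrable by (3.6), and (3.7) holds by definition.

Write $Q=Q(\log s,\log t)$. The reproducing property gives
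$$\langle\zeta_2(s),\xi(t)\rangle=Q\,k'(\log t-\log s),$$
$$\langle\zeta_1(s),\xi(t)\rangle=\bigl(s^{-1}-\rho(s)Q\bigr)k'(\log t-\log s).$$
By the definition of $Q$, we have $s^{-1}-\rho(s)Q=t^{-1}-\rho(t)Q$. Thus both coefficients of $k'$ are symmetric in $s$ and $t$. Since $k'$ is odd, (3.8) follows.

*Step 2. The operators.* By (3.8), the assignment
$$\xi(t)+\mu\zeta_i(t)\longmapsto\xi(t)-\mu\zeta_i(t)\quad(t\ge t_1)$$
preserves inner products. It therefore extends to a linear isometry on the closed span of the vectors on the left. Extend it by zero on the orthogonal complement, and call the resulting partial isometry $U_i$. Set
$$M_i=\frac1{2\mu}(I-U_i).$$
As $I-2\mu M_i$ is nonexpansive, $M_i$ is $\mu$-inverse strongly monotone and $\|M_i\|\le1/\mu$.

We have $U_i^*(\xi-\mu\zeta_i)=\xi+\mu\zeta_i$, and so $M_i^*(\xi-\mu\zeta_i)=-\zeta_i$. This means that
$$\langle M_ip,\xi(t)\rangle+\langle p,\zeta_i(t)\rangle=\mu\langle M_ip,\zeta_i(t)\rangle\quad(p\in H,\ t\ge t_1).\tag{3.10}$$

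*Step 3. Failure of strong convergence.* Take $N$ with $\sigma_N\ge t_1$ and put $\bar x=\xi(\sigma_N)$. Let $\{x_n\}$ be a splitting sequence as in the statement, and take $X,p_i,v_i,r$ from Lemma 2.3. Write $(\rho_1,\rho_2)=(1,\rho)$. By (3.7) and (3.10),
$$\frac d{dt}\langle X,\xi\rangle=-\sum_{i=1}^2\rho_i\bigl(\langle v_i,\xi\rangle+\langle X,\zeta_i\rangle\bigr)
=-\sum_{i=1}^2\rho_i\langle\mu v_i+X-p_i,\zeta_i\rangle .$$
Consequently, for all $t\ge\sigma_N$,
$$\langle X(t),\xi(t)\rangle\ge1-c\sqrt{c_0}\,\Bigl(\int_{\sigma_N}^\infty\bigl(\|\zeta_1\|^2+\|\zeta_2\|^2\bigr)\Bigr)^{1/2},$$
where $c$ depends neither on $N$ nor on the sequence. Fix $N$ so large that the right side is at least $1/2$. Then
$$\liminf_{n\to\infty}\langle x_n,\xi(\sigma_n)\rangle\ge\frac12 .$$
The vectors $\xi(\sigma_n)$ have norm one and tend weakly to zero. Hence no subsequence of $\{x_n\}$ converges strongly.

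*Step 4. Weak convergence.* We have $\|M_iX(t)\|\le c\,r(t)\to0$, so $M_ix_n\to0$. The sequence $\{x_n\}$ is bounded by the first estimate in the proof of Theorem 3.1, which uses neither (c1) nor (c2). Its weak cluster points belong to $Z=\ker M_1\cap\ker M_2$.

If $z\in Z$ and $p\in H$, monotonicity gives $\langle M_ip,p-sz\rangle\ge0$ for every real $s$. Thus $M_ip\perp z$, and so $x_n-x_N\perp Z$. The only weak cluster point is therefore the orthogonal projection of $x_N$ onto $Z$. □

We can now prove the main result.

**Theorem 3.3** *Let $H$ be an infinite-dimensional real Hilbert space and let $\omega$ be a gauge. The following statements are equivalent.*

(i) $\sum_{n=1}^\infty n^{-4}\omega(n)^{-2}=\infty$.

(ii) *For all odd data, all parameters satisfying (1.2) and (1.4), and every $x_1\in K$, the sequence generated by (1.3) converges strongly to a point of $\Omega$.*

(iii) *The conclusion of* (ii) *holds whenever, in addition, $K=H$ and $A,B,C,D,T$ are bounded linear operators.*

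*If* (i) *fails, then for every $\lambda>0$ and every sequence $\{\beta_n\}$ in a compact subset of $(0,1)$, there are bounded linear data, a starting point, and step sizes satisfying (1.2) and*
$$\lambda_n\downarrow\lambda,\qquad\lambda_n-\lambda_{n+1}\le\omega(n),\qquad\psi_n=1,$$
*for which (1.3) converges weakly but not strongly.*

*Proof* Put $\sigma_1=1$ and $\sigma_{n+1}=\sigma_n+1-\beta_n$. Then $\sigma_n$ is comparable to $n$. By (2.1), $\omega(t)$ is comparable to $\omega(n)$ for $t\in[\sigma_n,\sigma_{n+1}]$.

Assume (i). The weights in Lemma 2.6 have the profile that equals $(\lambda_n,\lambda_n,\psi_n,\psi_n,1)$ on $[\sigma_n,\sigma_{n+1})$. Let $\varphi_i$ be the piecewise linear function that agrees with $\rho_i$ at the points $\sigma_n$. By (1.4),
$$|\varphi_i'(t)|\le c\,\omega(t),\qquad|\rho_i(t)-\varphi_i(t)|\le c\,\omega(t)\le c/t .$$
Thus (c2) holds for every $i$. Theorem 3.1 and Lemma 2.6 give (ii). Clearly (ii) implies (iii).

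It remains to construct the example when (i) fails. The function $\omega_1(t)=\min\{\omega(t),t^{-5/4}\}$ is a gauge. It is integrable on $[1,\infty)$, and $\int_1^\infty(t^2\omega_1(t))^{-2}dt<\infty$. Choose a smooth probability density $\chi$ supported in $[0,1]$ and put
$$\omega_2(t)=\int_{\mathbb R}\omega_1(e^u)\chi(u-\log t)\,du .$$
This function is smooth, and (2.1) gives
$$e^{-2}\omega_1\le\omega_2\le\omega_1,\qquad t|\omega_2'|+t^2|\omega_2''|\le c\,\omega_2 .$$
Hence, for every $\varepsilon>0$, the function
$$\rho(t)=\lambda+\varepsilon\int_t^\infty\omega_2(u)\,du$$
satisfies the hypotheses of Theorem 3.2. Put $\lambda_n=\rho(\sigma_n)$ and $\psi_n=1$. For small $\varepsilon$, we have $0<\lambda_n-\lambda_{n+1}\le\omega(n)$ for all $n$.

Take $M_1,M_2$ from Theorem 3.2 with $\mu>1+\lambda_1$. Let one of $A,B$ equal $M_2$, let one of $C,D,I-T$ equal $M_1$, and let the other three operators be zero. Each such choice gives bounded linear data, and (1.2) holds with $\alpha=\gamma=\mu$.

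By Lemma 2.6, the scheme produces splitting sequences for $M_1,M_2$ with weights $(1-\beta_n)(1,\lambda_n)$. These weights have the profile $(1,\rho)$, because $\rho$ is bounded and monotone. Apply Theorem 3.2 with the constant $c_0$ of Lemma 2.6 to obtain $N$ and $\bar x$.

Each map $x_n\mapsto x_{n+1}$ is linear and differs from $I$ by at most $(1+\lambda_n)/\mu<1$ in operator norm. It is therefore invertible, and we can choose $x_1$ so that $x_N=\bar x$. The resulting sequence converges weakly but not strongly, so (iii) fails. □

For explicit step sizes, the two theorems decide the behavior of the given sequence itself.

**Corollary 3.4** *Let $H$ be infinite-dimensional, let $\delta>0$ and $q\in\mathbb R$, and put*
$$\lambda_n=1+n^{-\delta}(\log(n+1))^q .$$
*The iteration*
$$x_{n+1}=J_DJ_{\lambda_nB}\,x_n$$
*converges strongly for all odd maximal monotone operators $B,D$ and all $x_1\in H$ if and only if either $\delta>1/2$, or $\delta=1/2$ and $q\le1/2$. In every other case, there is a counterexample with bounded linear $B$ and $D$.*

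*Proof* This is (1.3) with $K=H$, $A=C=0$, $T=I$, $\beta_n=0$ and $\psi_n=1$. The function $\rho(t)=1+t^{-\delta}(\log(t+1))^q$ has bounded variation on $[1,\infty)$. With $\sigma_n=n$, the weights of $D,B$ therefore have the profile $(1,\rho)$.

In the two stated cases, $|\rho'|\le c\,\omega$ for the gauge $\omega(t)=t^{-3/2}(\log(e+t))^{1/2}$. This gauge satisfies (1.5), so Theorem 3.1 applies.

In the other cases, $\rho$ satisfies (3.6). Take $D=M_1$ and $B=M_2$ from Theorem 3.2. Their resolvents are invertible, so $x_1$ can again be chosen with $x_N=\bar x$. □

Theorem 3.1 also covers many step sizes with irregular increments.

**Corollary 3.5** *Assume that the data are odd and that (1.2) holds. Then (1.3) converges strongly to a point of $\Omega$ in each of the following cases:*

(i) *$\sum_n(|\lambda_n-\lambda|^2+|\psi_n-\psi|^2)<\infty$ for some $\lambda,\psi$;*

(ii) *$T=I$ and $\sum_n|\psi_n/\lambda_n-\kappa|^2<\infty$ for some $\kappa$;*

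(iii) *$T=I$ and $C,D$ are angle-bounded at zero.*

*If $H$ is infinite-dimensional, the exponent $2$ in* (i) *and* (ii) *cannot be increased.*

*Proof* In case (i), the step profile in the proof of Theorem 3.3 satisfies (c2) with constant functions $\varphi_i$.

In cases (ii) and (iii), use the times $\sigma_{n+1}=\sigma_n+(1-\beta_n)\lambda_n$. The profile of $A$ and $B$ is then constant, while that of $C$ and $D$ equals $\psi_n/\lambda_n$ on $[\sigma_n,\sigma_{n+1})$. Thus $C$ and $D$ satisfy (c2) in case (ii) and (c1) in case (iii).

The last assertion follows from Corollary 3.4 with $\delta=1/2$ and $q=1$. □

Finally, we keep the step sizes fixed and vary the order of the operators. A sequence $\{i(n)\}$ in $\{1,\dots,m\}$ is *almost cyclic* if there is an $L$ such that any $L$ consecutive terms contain every index.

**Corollary 3.6** *Let $S_1,\dots,S_m:H\to H$ be odd and firmly nonexpansive, let $\{i(n)\}$ be almost cyclic, and let $x_{n+1}=S_{i(n)}x_n$. Then $\{x_n\}$ converges strongly to a common fixed point in each of the following cases:*

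(i) *there are numbers $\pi_i$ such that $\#\{k\le n:i(k)=i\}=\pi_in+O(1)$ for every $i$;*

(ii) *for every $i\ge2$, $S_i=J_{\partial f_i}$, where $f_i$ is even, proper, lower semicontinuous and convex.*

*On the other hand, if $H$ is infinite-dimensional, there are two linear firmly nonexpansive mappings, a starting point, and a sequence $\{i(n)\}\subset\{1,2\}$ with no three consecutive terms equal, for which $\{x_n\}$ converges weakly but not strongly.*

*Proof* The operators $M_i=S_i^{-1}-I$ are odd and monotone. We have
$$x_n-x_{n+1}\in M_{i(n)}x_{n+1},\qquad\|x_n-x_{n+1}\|^2\le\|x_n\|^2-\|x_{n+1}\|^2 .$$
Thus $\{x_n\}$ is a splitting sequence, with $w_{i,n}=1$ for $i=i(n)$ and $w_{i,n}=0$ otherwise, and $\sum_{n\ge N}r_n^2\le4\|x_N\|^2$. By almost cyclicity, a strong limit is a common fixed point.

In case (i), the numbers $\pi_i$ are positive and form a constant profile with $\sigma_n=n$. Theorem 3.1 applies.

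In case (ii), divide the steps into consecutive blocks of length $L$. Let $n_{i,j}\in[1,L]$ be the number of occurrences of $i$ in block $j$. Give each step of that block the duration $n_{1,j}/L$, and put $\rho_i=n_{i,j}/n_{1,j}$ on the corresponding time interval. This is a profile with $\rho_1=1$. The other operators satisfy (c1), so Theorem 3.1 applies again.

For the counterexample, let $\rho(t)=1+t^{-1/3}$, take $M_1,M_2$ from Theorem 3.2, and put $S_i=J_{M_i}$. Let the $j$th block of $\{i(n)\}$ consist of one index $1$ followed by
$$\Bigl\lfloor\int_1^{j+1}\rho\Bigr\rfloor-\Bigl\lfloor\int_1^{j}\rho\Bigr\rfloor\in\{1,2\}$$
copies of the index $2$. Divide the time interval $[j,j+1]$ equally among the steps of this block. The weights then have the profile $(1,\rho)$. Since $S_1$ and $S_2$ are invertible, Theorem 3.2 with $c_0=4$ provides the required starting point. □

**Remark** The results compare with earlier work as follows.

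(1) With the anchor, the step sizes in [1] need only satisfy (1.2). Without it, neither the condition $\lambda_{n+1}-\lambda_n\to0$ of [2] nor monotone convergence of the step sizes ensures strong convergence, even for bounded linear data.

(2) For the scheme (1.3), Theorem 3.3 extends the constant-parameter results of [8, 9] to the exact range of gauges. It does not classify every individual sequence of step sizes. Our parameters also stay away from the endpoints of their ranges, which is not required in the single-operator theorem of [11].

(3) Corollary 3.6(ii) extends Sakai's theorem [12] from orthogonal projections to proximal mappings of even convex functions, including projections onto symmetric closed convex sets. One arbitrary odd firmly nonexpansive mapping may be added to such a family. In general two may not, even when both are linear.
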